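\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\tn}{\tilde n}
\newcommand{\fa}{\mathfrak a}

\begin{document}
\title[An Airy law for a semi-Markov market maker]{Utility maximization for a semi-Markov market maker with mean-reverting ticks: an Airy law in the small tick limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an agent who maximizes expected exponential, isoelastic or logarithmic utility by posting limit orders at the best quotes of a stock whose price moves by the factors $1\pm\delta$ at semi-Markov times. All intensities are bounded, those of the price moves are bounded away from zero, and fees are proportional to the price. Successive moves are negatively correlated, and may also be uncorrelated for isoelastic and logarithmic utility. We show that the agent can never be short, and we find the limit of her value as $\delta\to0$, with lots of size $\delta$ and a horizon of order $\delta^{-2}$. When the unmanaged inventory has positive asymptotic variance, we obtain the first correction in two cases. If an explicit averaged Hamiltonian is quadratic at its minimum, the correction has order $\delta^{2/3}$, its constant contains the first zero of the Airy function, and the rescaled inventory of every asymptotically optimal strategy has the Ferrari--Spohn law in the limit. If the minimum is flat, the order is $\delta^{1/2}$ and the law is uniform. In both cases we give an explicit asymptotically optimal strategy.
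\end{abstract}
\maketitle

\section{Introduction}
A market maker earns the bid-ask spread by posting limit orders, and pays for it by carrying an inventory whose value fluctuates. If she quotes only at the best prices, her one decision is when to be present on each side of the book. Fodra and Pham \cite{pham1,pham2} studied this decision for a semi-Markov price, with linear utility and a small quadratic penalty on the terminal inventory. Agrawal and Goswami \cite{ag} made the ticks multiplicative, solved the risk-neutral problem in the classical sense, and asked for the solution under exponential, isoelastic and logarithmic utility.

In this work we answer their question for all three utilities when the relative tick $\delta$ is small and the assumptions (A1)--(A3) below hold. The main restriction is that the correlation of successive price moves is non-positive, and negative for exponential utility. This is the sign observed in the data of \cite{pham2}. We take a fee proportional to the price, lots of $\delta$ shares and the horizon $T/\delta^2$. In this scaling the price converges to a geometric Brownian motion $P^0$, and the profit from market making has the same order as the initial wealth $x_0$.

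Multiplicative ticks make every short position infinitely costly (Theorem \ref{thm:short}). Yet the agent would like to be short, because her income grows with the price and the price has no upward drift. Her inventory is therefore pressed against a wall at zero. The resulting loss is governed by an explicit convex function $H$, with minimum $r$. Suppose that $H$ has curvature $\kappa\in(0,\infty)$ at its minimum, and that the unmanaged inventory has variance $\sigma^2>0$ per unit time. Theorem \ref{thm:main} then shows that the maximal expected utility is
\[
E\,U(A^0_T)-a_1\Big(\frac{\sigma^4}{2\kappa}\Big)^{1/3}E\Big[U'(A^0_T)\int_0^T P^0_\tau\,(b^0_\tau)^{2/3}\,d\tau\Big]\,\delta^{2/3}+o(\delta^{2/3}).
\]
Here $A^0_T=x_0+r\int_0^TP^0_\tau d\tau$, the number $-a_1=-2.338\ldots$ is the first zero of the Airy function, and $b^0$ is the process \eqref{b0}. The theorem also gives a strategy attaining this value, and the limit law of the inventory under every strategy that does so. This case needs intensities that depend on the time since the last price move. A flat minimum, which can occur without memory, gives a loss of the larger order $\delta^{1/2}$, and we find its constant too.

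Exponential utility with an arithmetic Brownian price is treated in \cite{as,glft}, and logarithmic utility with market orders and fully executed limit orders in \cite{ks}. The closest result for general preferences is that of K\"uhn and Muhle-Karbe \cite{kmk}. There one execution moves the inventory to any desired level, and profits vanish in the limit. Here executions are small, profits persist, and the inventory has to be steered over many trades. Earlier work on the exponents and on the limit law is discussed in Remark \ref{rem:hjb}.

\section{Price Dynamics}
\subsection{Overview of the Model}
As in \cite{ag}, all market events are generated by a Poisson random measure on a filtered space $(\Omega,\F,\{\F_t\},\mathbb P)$ satisfying the usual conditions. Let $P_t$ be the mid-price, $D_t\in\{-1,1\}$ the direction of its last move, and $S_t$ the time since that move. The four-state chain $I$ of \cite{ag} enters only through $D=(-1)^I$. We put $\zeta_t=(D_t,S_t)$. In the state $e=(d,s)$ the following events can occur, for each $\nu\in\{-1,1\}$.
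\begin{itemize}
\item With intensity $h_{\nu d}(s)$, a big market order multiplies $P$ by $1+\nu\delta$ and sends $\zeta$ to $(\nu,0)$. Thus $h_+$ is the rate of continuation and $h_-$ the rate of reversal.
\item With intensity $\lambda_\nu(s)\vartheta_\nu(\{k\})$, a small market order of $k\in\{0,\dots,K\}$ lots arrives on side $\nu$. It changes neither $P$ nor $\zeta$.
\end{itemize}
Here $K\ge1$, the side $\nu=1$ is the ask, and $\vartheta_\nu$ is a probability measure with first two moments $\vartheta^1_\nu,\vartheta^2_\nu$. The values $P_0=p_0>0$ and $\zeta_0$ are given, and $E_e$ denotes expectation when $\zeta_0=e$. Let $h=h_++h_-$ and
\[
\bar\tau=\int_0^\infty\exp\Big(-\int_0^sh\Big)ds,\qquad
\rho(s)=\int_s^\infty(h_+-h_-)(v)\exp\Big(-\int_s^vh\Big)dv .
\]
Then $\bar\tau$ is the mean holding time, and $\rho:=\rho(0)$ is the correlation of successive directions. We assume the following throughout.
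\begin{itemize}
\item[(A1)] The maps $h_\pm,\lambda_\pm$ are measurable, with $0<c_0\le h_\pm\le c_1$ and $0\le\lambda_\pm\le c_1$.
\item[(A2)] $\rho\le0$.
\end{itemize}

\noindent\textbf{Notation.} The horizon is $N=T/\delta^2$, the tick $\delta$ is small, and $L=(\log\delta)^2$. Constants $C$ and all error terms are uniform in time and in the strategy. A number is \emph{negligible} if it is $O(\delta^k)$ for every $k$, and an event is negligible if its probability is. For random variables $\xi$ and $\xi'\ge0$ we write $\xi\prec\xi'$, or $\xi=\Op(\xi')$, if $|\xi|\le R\xi'$ with $\|R\|_{k}\le C_k\delta^{-1/k}$ for every $k\geq1$. Powers of $L$ are $\prec1$, and the number of market events in a time interval of length $t$ is $\prec1+t$. If $\|\xi'\|_2$ is bounded by a power of $1/\delta$, as it always will be, then $\xi\prec\xi'$ implies $E|\xi|\prec E\xi'+\delta^{10}$.

\subsection{Law of the underlying process}
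The stationary law of $\zeta$ is $\Pi(d,ds)=(2\bar\tau)^{-1}\exp(-\int_0^sh)\,ds$. We write $\av g=\int g\,d\Pi$.

\begin{lemma}\label{lem:mix}
The following hold.
\begin{enumerate}
\item For every initial state, the law of $\zeta_t$ is within $C\exp(-t/C)$ of $\Pi$ in total variation.
\item For bounded measurable $g$, the function $\mathcal Rg(e)=\int_0^\infty(E_eg(\zeta_t)-\av g)dt$ is bounded by $C\sup|g|$ and is Lipschitz in $s$. The process $\mathcal Rg(\zeta_t)+\int_0^t(g(\zeta_v)-\av g)dv$ is a martingale.
\item Let $g_t(\cdot)$ be adapted random functions, with $E\sup_e|g_t(e)|$ bounded by a power of $1/\delta$. For $t\ge L$, up to a negligible term,
\[
\big|E[g_t(\zeta_t)-\av{g_t}]\big|\le E\big[|g_t-g_{t-L}|(\zeta_t)+\av{|g_t-g_{t-L}|}\big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
From any state, the law of $\zeta_1$ dominates $c_0\exp(-2c_1)\,ds$ on $\{\pm1\}\times(0,1)$. This is Doeblin's condition, which gives (1). The bound and the martingale property in (2) follow from (1) and the Markov property. Conditioning on the first move gives
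\[
\mathcal Rg(d,s)=\int_s^\infty\exp\Big(-\int_s^vh\Big)\Big(g(d,v)-\av g+\sum_\nu h_{\nu d}(v)\mathcal Rg(\nu,0)\Big)dv,
\]
which is Lipschitz in $s$. For (3), apply (1) to $g_{t-L}(\zeta_t)$ conditionally on $\F_{t-L}$.
\end{proof}

Let $\mathcal N_t$ count the price moves up to time $t$, and let $J_t$ be the sum of their directions. Put $\beta(d,s)=d\,\rho(s)/(1-\rho)$ and $\beta_0=\rho/(1-\rho)$. Since $\rho'(s)=h(s)\rho(s)-(h_+-h_-)(s)$ almost everywhere, $M_t=J_t+\beta(\zeta_t)-\beta(\zeta_0)$ is a martingale. Its jumps and its variance rate are
\[
j_\nu(e)=\nu(1+\beta_0)-\beta(e),\qquad q(e)=\sum_\nu h_{\nu d}(s)j_\nu(e)^2 .
\]
From one move to the next, $M$ changes by $(\nu-d\rho)/(1-\rho)$, whose second moment is $(1+\rho)/(1-\rho)$. Hence
\[
\sigma_P^2:=\av q=\frac{1+\rho}{(1-\rho)\bar\tau},\qquad \mu:=\beta_0\av h=\frac{\rho}{(1-\rho)\bar\tau}\le0 .
\]
By inspection of its jumps, $\tilde P=P(1+\delta\beta(\zeta))$ satisfies
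\begin{equation}\label{ptilde}
d\tilde P_t=\delta P_{t^-}dM_t+\delta^2\beta_0P_{t^-}d\mathcal N_t .
\end{equation}

We have $\log(P_t/p_0)=\delta M_t-\delta^2\mathcal N_t/2+O(\delta+\delta^3\mathcal N_t)$, and $M$ has bounded jumps and a bounded variance rate. The exponential and Burkholder inequalities therefore show that $\sup_{t\le N}(P_t+1/P_t)$ has moments bounded uniformly in $\delta$, and that
\begin{equation}\label{osc}
\sup_{t\le v\le t'}|P_v/P_t-1|\prec\delta\sqrt{1+t'-t}\qquad(t\le t'\le N).
\end{equation}
By the martingale central limit theorem \cite[Theorem 7.1.4]{ek}, $(P_{\tau/\delta^2})_{\tau\le T}$ converges in law to the geometric Brownian motion $P^0$ with drift $\mu$ and volatility $\sigma_P$. We also need a rate for the integrals $\Gamma_t=\delta^2\int_0^t(P_v/p_0)dv$ and $\Gamma^0_\tau=\int_0^\tau (P^0_v/p_0)dv$.

\begin{lemma}\label{lem:weak}
Let $\Phi\in C^3[0,\infty)$ satisfy $|\Phi^{(i)}(y)|\le C_\Phi(1+y)$ for $i=1,2,3$. Then $E_e\Phi(\Gamma_{t'})-E\Phi(\Gamma^0_{\delta^2t'})\prec C_\Phi\delta$, uniformly in $e$ and $t'\le N$.
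\end{lemma}
\begin{proof}
Take $p_0=1$ and $\Psi(\tau,y,p)=E\Phi(y+p\Gamma^0_{\delta^2t'-\tau})$. This function solves $\Psi_\tau+p\Psi_y+\mu p\Psi_p+\frac12\sigma_P^2p^2\Psi_{pp}=0$. By differentiation under the expectation, $\Psi_y$, $\Psi_p$, $\Psi_{pp}$ and their first derivatives are bounded by $C_\Phi$ times a polynomial in $(y,p)$. By \eqref{ptilde} and It\^o's formula, the drift of $\Psi(\delta^2t,\Gamma_t,\tilde P_t)$ is
\[
\delta^2\Big((\beta_0h(S_t)-\mu)\tilde P_t\Psi_p+\tfrac12(q(\zeta_t)-\sigma_P^2)\tilde P_t^2\Psi_{pp}\Big)+\Op(C_\Phi\delta^3).
\]
The factors $\tilde P\Psi_p$ and $\tilde P^2\Psi_{pp}$ change by $\Op(C_\Phi\delta)$ in time $L$. By Lemma \ref{lem:mix}(3), the expected drift is $\Op(C_\Phi\delta^3)$ for $t\ge L$. It is $\Op(C_\Phi\delta^2)$ for $t<L$. Now integrate, and use $\tilde P_0=1+O(\delta)$.
\end{proof}

\section{The Market-making strategy and the portfolio of the agent}
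\subsection{Formulation of the model}
A strategy is a predictable process $l=(l^+,l^-)$ with values in $\{0,1\}^2$. When $l^\nu=1$ the agent quotes $K$ lots at the price $P(1+\nu\delta)$. A small order of size $k$ on that side executes $k$ lots, and a big order executes all $K$. A lot consists of $\delta$ shares. The fee per share is a fixed multiple $\epsilon\ge0$ of the half spread $\delta P$, whereas in \cite{ag} it does not depend on the price. So an execution of $k$ lots on side $\nu$ changes the cash $X$ and the number $n$ of lots held by
\[
\delta kP_{t^-}\big(\nu+\delta(1-\epsilon)\big)\qquad\text{and}\qquad-\nu k
\]
respectively. The inventory in shares is $Y=\delta n$ and the wealth is $W=X+YP$. Initially $X_0=x_0>0$ and $n_0=0$.

\subsection{The averaged Hamiltonian}
For $e=(d,s)$ and $\theta\in\mathbb R$, define
\begin{align*}
f_\nu(e)&=\lambda_\nu(s)\vartheta^1_\nu+Kh_{\nu d}(s)\ge c_0,\\
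m_\nu(e)&=\lambda_\nu(s)\vartheta^1_\nu\big(1-\epsilon-\nu\beta(e)\big)-Kh_{\nu d}(s)(\epsilon+\beta_0),\\
H(\theta)&=\sum_\nu\av{(m_\nu-\nu\theta f_\nu)^+}.
\end{align*}
The function $H$ is convex, non-negative and coercive. Let $r=\min H$, let $\theta_*$ be the midpoint of the set of minimizers, and put
\[
G(\theta)=H(\theta_*+\theta)-r,\qquad o_\nu=m_\nu/f_\nu-\nu\theta_* .
\]
For $\theta\in[-\infty,\infty]\setminus\{0\}$, the \emph{rule with skew $\theta$} is $l_\theta^\nu(e)=1_{\{o_\nu(e)>\nu\theta\}}$. In particular $l_\infty$ posts only the bid, and $l_{-\infty}$ only the ask.

The mean inventory drift $-\sum_\nu\nu\av{l^\nu f_\nu}$ equals $G'(0^+)\ge0$ for the limit rule $l_{0^+}$, and $G'(0^-)\le0$ for $l_{0^-}$. We let $l_0$ follow $l_{0^+}$ at ages below some $s_1\in[0,\infty]$, and $l_{0^-}$ at the other ages. By continuity we can choose $s_1$ so that
\begin{equation}\label{balance}
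\sum_\nu\nu\av{l_0^\nu f_\nu}=0 .
\end{equation}

\noindent\textbf{Financial interpretation.} A quote on side $\nu$ trades $f_\nu$ lots per unit time. It earns $m_\nu$, in units of $\delta^2P$, after allowing for the predictable part of the coming price moves. The rule $l_0$ is the most profitable one that balances purchases and sales, and it earns $r$.

\medskip
For $l\in\{0,1\}^2$, the cost of deviating from $l_0$ and the resulting inventory drift are
\[
c(l,e)=\sum_\nu f_\nu|o_\nu|\,|l^\nu-l_0^\nu|,\qquad a(l,e)=-\sum_\nu\nu f_\nu(l^\nu-l_0^\nu).
\]
Let $\chi=\mathcal R(-\sum_\nu\nu l_0^\nu f_\nu)$ and $\tn=n+\chi(\zeta)$. By Lemma \ref{lem:mix}(2) and \eqref{balance}, the process $\tn_t-\int_0^ta(l_v,\zeta_v)dv$ is a martingale with bounded jumps. Its variance rate is
\[
v(l,e)=\sum_\nu\Big(l^\nu\lambda_\nu(s)\vartheta^2_\nu+h_{\nu d}(s)\big(\chi(\nu,0)-\chi(e)-\nu Kl^\nu\big)^2\Big).
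\]
We put $v_0(e)=v(l_0(e),e)$ and $\sigma^2=\av{v_0}$. Along a strategy we abbreviate $c(l_t,\zeta_t)$, $a(l_t,\zeta_t)$, $v(l_t,\zeta_t)$ and $v_0(\zeta_t)$ to $c$, $a$, $v$ and $v_0$. The two cases in which we compute the correction are the following.
\begin{itemize}
\item[(Q)] $\sigma>0$, and $G(\theta)\sim\kappa\theta^2/2$ as $\theta\to0$ for some $\kappa\in(0,\infty)$.
\item[(F)] $\sigma>0$, and the set of minimizers of $H$ has length $\omega>0$.
\end{itemize}

\begin{remark}
Both cases occur. Take $h_\pm=1/2$, $K=1$, small orders of size one, $0<\epsilon<1$, and $\lambda_\pm=\lambda\in C^1$ with $\lambda'<0$. Then $f_\nu=f:=\lambda+1/2$ and $m_\nu=m:=(1-\epsilon)\lambda-\epsilon/2$, while $\theta_*=0$ and $\chi=0$. If $m(s_0)=0$ for some $s_0>0$, then $l_0$ quotes both sides until the age $s_0$, and (Q) holds with
\[
\kappa=\frac{2f(s_0)^2\exp(-s_0)}{|m'(s_0)|},\qquad\sigma^2=2\int_0^{s_0}f(s)\exp(-s)\,ds .
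\]
If $\inf m>0$, then (F) holds with $\omega=2\inf(m/f)$. When all intensities are constant, $H$ is piecewise linear and (Q) is impossible.
\end{remark}

We record some elementary properties. The maximum in $\G(\theta,e):=\max_l(\theta a(l,e)-c(l,e))\ge0$ is attained at $l_\theta$, and $\av{\G(\theta,\cdot)}=G(\theta)$ by \eqref{balance}. The drift $a(l_\theta,e)$ is non-decreasing in $\theta$. Each side on which $l_\theta$ differs from $l_0$ contributes to it with the sign of $\theta$. Hence
\begin{equation}\label{mono}
c(l_\theta,e)+|v(l_\theta,e)-v_0(e)|\le C|a(l_\theta,e)|.
\end{equation}
For finite $\theta$ we also have
\begin{equation}\label{mono2}
\G(\theta,e)-2\G(\theta/2,e)\le c(l_\theta,e)\le\theta a(l_\theta,e),\qquad\theta\av{a(l_\theta,\cdot)}\ge G(\theta).
\end{equation}
The first of these inequalities comes from using $l_\theta$ as a competitor in $\G(\theta/2,e)$.

Let $\Xi_y=\{e:\min_\nu|o_\nu(e)|\le y\}$. For $|\theta|,|\theta'|\le y$,
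\begin{equation}\label{lip}
l_\theta=l_0\ \text{ outside }\Xi_y,\qquad|\G(\theta,e)-\G(\theta',e)|\le C|\theta-\theta'|1_{\Xi_y}(e).
\end{equation}
The identity $G(y)+G(-y)=\sum_\nu\av{f_\nu(y-|o_\nu|)^+}$, valid for $y>0$, gives
\begin{equation}\label{small}
\Pi(\Xi_y)\le Cy\ \text{ in case (Q)},\qquad\Pi(\Xi_y)=0\ \text{ for }y<\omega/2\text{ in case (F)}.
\end{equation}
So $o_\nu\ne0$ almost everywhere in both cases. It follows that $r>0$, since otherwise $l_0=0$ almost everywhere and $\sigma=0$.

\subsection{The dynamics of the portfolio}
Define
\[
\hat P=(1+\delta\theta_*)\tilde P,\qquad A_t=x_0+r\delta^2\int_0^tP_v\,dv,\qquad\Delta_t=X_t+Y_t\hat P_t-A_t .
\]
Then $\Delta_0=0$ and
\begin{equation}\label{mark}
W_t-A_t=\Delta_t+O(\delta|Y_t|P_t).
\end{equation}
Value the traded shares at the new value of $\hat P$. Up to $O(\delta^3P_{t^-})$, a small execution of $k$ lots then gains $\delta^2kP_{t^-}(1-\epsilon-\nu\beta-\nu\theta_*)$, and a big one gains $-\delta^2KP_{t^-}(\epsilon+\beta_0+\nu\theta_*)$. Put $r_0=\sum_\nu f_\nu o_\nu^+$, so that $\av{r_0}=r$ and $\sum_\nu l^\nu f_\nu o_\nu=r_0-c$. We obtain
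\begin{equation}\label{wealth}
d\Delta_t=Y_{t^-}d\hat P_t+\delta^2P_t\big(r_0(\zeta_t)-r-c+O(\delta)\big)dt+dM'_t,
\end{equation}
where $M'$ is a compensated sum of jumps of size $O(\delta^2P_{t^-})$ at the market events.

\section{An auxiliary inventory control problem}\label{sec:cell}
In this section we assume (Q) or (F). Let $\bar k=\lceil\delta^{-1/2}\rceil$ and $N_1=N/\bar k$, which is of order $\delta^{-3/2}$. For a holding cost $\eta\in[\delta/L,\delta L]$ we minimize
\[
E\int_0^{N_1}(c+\eta n_t)\,dt\qquad\text{subject to }n\ge0 .
\]
The initial values of $n$ and $\zeta$ are now arbitrary, and all estimates are uniform in them and in $\eta$. The following table defines an exponent, an inventory scale, a constant and a probability law.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Case&$\gamma$&$\ell=\ell(\eta)$&$\fa$&Density of $\mathcal L$\\\hline
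(Q)&$2/3$&$(\sigma^4/(2\kappa\eta))^{1/3}$&$a_1$&$\Ai(\xi-a_1)^2/\Ai'(-a_1)^2$ on $(0,\infty)$\\\hline
(F)&$1/2$&$\sigma(\omega/\eta)^{1/2}$&$1$&$1$ on $(0,1)$\\\hline
\end{tabular}
\end{center}
We shall see that the optimal cost per unit time is asymptotic to
\[
\Lambda(\eta):=\fa\,\eta\,\ell(\eta)=\Lambda(1)\eta^\gamma .
\]

\begin{remark}\label{rem:hjb}
The formally averaged HJB equation of this problem is $\frac12\sigma^2u''+G(u')=\eta n-\Lambda$ for $n>0$. For quadratic $G$, the logarithmic transformation turns it into Airy's equation, and the optimal process is the diffusion found by Ferrari and Spohn \cite{fs} for Brownian motion above a concave barrier. The gain from a square root to a cube root scale under smooth control was found by Kim and Randhawa \cite{kr} for the pricing of a queue. Case (F) corresponds to the square root law of Liu and Muhle-Karbe \cite{lmk} for proportional costs with a binding constraint. What has to be proved here is that these limits govern binary controls in a semi-Markov environment, where the control also changes the noise.
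\end{remark}

A \emph{test function} is a function $u\in C^2(\mathbb R)$, depending on $\delta$ and $\eta$, with Lipschitz second derivative. We require that, for $0\le i\le3$,
\[
\|u^{(i)}\|_\infty\prec\delta^{i/3}\ \text{ in case (Q)},\qquad\|u^{(i)}\|_\infty\prec\delta^{(i-1)/2}\ \text{ in case (F)}.
\]
Its derivatives are evaluated at $\tn_t$ unless stated otherwise.

\begin{lemma}\label{lem:test}
For every test function, strategy and subinterval of $[0,N_1]$, the quantities
\[
E\int\big(u'a+\tfrac12u''v\big)dt\qquad\text{and}\qquad E\int u''(v_0-\sigma^2)\,dt
\]
are $\Op(N_1\delta)$. In case (Q), so is $E\int(\G(u',\zeta_t)-G(u'))\,dt$.
\end{lemma}
\begin{proof}
By It\^o's formula the first quantity is $O(\|u\|_\infty+N_1\|u'''\|_\infty)=\Op(N_1\delta)$. For the others we use Lemma \ref{lem:mix}(3). The times $t<L$ contribute $\Op(1)$. Since $\tn_t-\tn_{t-L}\prec1$, the factor $u''$ changes by $\Op(\delta)$ in time $L$. In case (Q), \eqref{lip} shows that $\G(u',e)$ changes by $\Op(\delta^{2/3})1_{\Xi_y}(e)$, where $y=\|u'\|_\infty$. For $t\ge L$, both $\Pi(\Xi_y)$ and $\mathbb P(\zeta_t\in\Xi_y)$ are $\Op(\delta^{1/3})$, by \eqref{small} and Lemma \ref{lem:mix}(1).
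\end{proof}

The lower bound is proved for a perturbed holding cost, which will later identify the law of the inventory.

\begin{theorem}\label{thm:lower}
Let $F\in C_c^\infty(\mathbb R)$. There is a function $\fa(\alpha)=\fa+\alpha\int F\,d\mathcal L+o(\alpha)$, defined near $\alpha=0$, with the following property. For each fixed small $\alpha$ and every strategy with $n\ge0$, as $\delta\to0$,
\[
E\int_0^{N_1}\big(c+\eta n_t+\alpha\eta\ell F(n_t/\ell)\big)dt\ge(\fa(\alpha)-o(1))N_1\eta\ell .
\]
\end{theorem}
\begin{proof}
Let $u$ be a test function, and let $y=\|u'\|_\infty+C\|u''\|_\infty$ with $C$ large. In case (F) we require $y<\omega/2$. Outside $\Xi_y$, a deviation from $l_0$ on either side decreases $u'a-c+\frac12u''v$. Therefore, for every $l$,
\[
u'a-c+\tfrac12u''v\le\G(u',\zeta_t)+\tfrac12u''v_0+C\|u''\|_\infty1_{\Xi_y}(\zeta_t).
\]
The expected time spent in $\Xi_y$ is at most $N_1\Pi(\Xi_y)+C$. In case (F), $G(u')=0$, and $\G(u',\cdot)$ vanishes outside $\Xi_y$. So in both cases Lemma \ref{lem:test} and \eqref{small} give
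\begin{equation}\label{super}
E\int_0^{N_1}c\,dt\ge-E\int_0^{N_1}\big(G(u')+\tfrac12\sigma^2u''\big)dt-\Op(N_1\delta).
\end{equation}
The error is $o(N_1\eta\ell)$, as is the error from replacing $n$ by $\tn$ in the statement. Put $V(\xi)=\xi+\alpha F(\xi)$. Since $\tn/\ell\ge-o(1)$, it suffices to find, for each $\fa'<\fa(\alpha)$, a test function such that
\begin{equation}\label{goal}
\big(G(u')+\tfrac12\sigma^2u''\big)(\ell\xi)\le\eta\ell\,\big(V(\xi)-\fa'+o(1)\big)
\end{equation}
for all $\xi$ above some fixed negative number.

\medskip\noindent\textbf{Case (Q).} Let $\fa(\alpha)$ be the lowest Dirichlet eigenvalue of $-d^2/d\xi^2+V$ on $(0,\infty)$, with eigenfunction $\psi>0$. For $\alpha=0$ these are $a_1$ and $\Ai(\xi-a_1)$. The eigenvalue is simple and isolated, so first order perturbation theory gives the stated expansion. The function $g=\psi'/\psi$ satisfies $g'+g^2=V-\fa(\alpha)$. Beyond the support of $F$, $\psi$ is a multiple of $\Ai(\xi-\fa(\alpha))$, so $|g(\xi)|\le C\sqrt\xi$ for large $\xi$.

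Fix a smooth $\iota$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\xi_0>0$, take $\phi$ with $\phi'\in C_c^\infty(\mathbb R)$ and $\phi'(\xi)=g(\xi+\xi_0)\iota(\xi_0\xi)$ for $\xi\ge-\xi_0/2$. We have $\iota^2\le\iota$, and $V\ge\fa(\alpha)$ where the cutoff acts. Hence
\[
\phi''+\phi'^2\le V-\fa(\alpha)+C\xi_0^{1/2}\qquad(\xi\ge-\xi_0/2).
\]
For $u=(\sigma^2/\kappa)\phi(\cdot/\ell)$, the left side of \eqref{goal} is $\eta\ell(\phi''+\phi'^2+o(1))$. This proves \eqref{goal} when $\xi_0$ is small enough.

\medskip\noindent\textbf{Case (F).} For small $\alpha$ the function $V$ is increasing. Define $\fa(\alpha)$ by $\int_0^\infty(\fa(\alpha)-V)^+d\xi=1/2$. The implicit function theorem gives the stated expansion. Let $\phi'(0)=\int_0^\infty(\fa'-V)^+d\xi<1/2$. Put $\phi''=-2(\fa'-V)^+$ from a point slightly below $0$ up to the point where $V=\fa'+1$. There $\phi'=-\phi'(0)$. To the right of that point, bring $\phi'$ back to $0$ with $0\le\phi''\le2$. Extend $\phi$ to the left so that $\phi'$ has compact support, $\|\phi'\|_\infty<1/2$ and $\phi''$ is Lipschitz. Take $u=\omega\ell\phi(\cdot/\ell)$. Then $y<\omega/2$ for small $\delta$, and the left side of \eqref{goal} is $\eta\ell\phi''/2\le\eta\ell(V-\fa')$.
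\end{proof}

We now define a feedback skew $\Theta_\eta(n)$. It equals $+\infty$ below a window $[n_1,n_4]$ and $-\infty$ above it. In case (Q) the window is $[\ell/L^2,L\ell]$, and inside it
\begin{equation}\label{ruleQ}
\Theta_\eta(n)=\frac{\sigma^2}{\kappa\ell}\,g_L(n/\ell),\qquad g_L(\xi)=\frac{\Ai'(\xi-a_1)}{\Ai(\xi-a_1)}+\frac1{L\xi^2}.
\end{equation}
In case (F), let $\theta_\delta$ be the smallest $\theta>0$ with $\min(G(\theta),G(-\theta))\ge1/L$, so that $\theta_\delta\to\omega/2$. The window is $[K,\ell+L^3]$, and inside it
\begin{equation}\label{ruleF}
\Theta_\eta(n)=\theta_\delta\big(1_{\{n<L^3\}}-1_{\{n>\ell\}}\big).
\end{equation}
The \emph{$\eta$-rule} uses $l_\theta(\zeta_{t^-})$ with $\theta=\Theta_\eta(n_{t^-})$. It posts no ask below $n_1\ge K$ and no bid above $n_4$. So it keeps $n$ in $[0,\bar n]$, where $\bar n=L^2\delta^{\gamma-1}\ge n_4+K$.

\begin{theorem}\label{thm:upper}
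If $0\le n_0\le\bar n$, then the $\eta$-rule satisfies
\[
E\int_0^{N_1}(c+\eta n_t)\,dt\le(1+o(1))N_1\Lambda(\eta).
\]
\end{theorem}
\begin{proof}
The interval $[0,\delta^{-3/4}]$ costs at most $C\delta^{-3/4}=o(N_1\Lambda(\eta))$. By Lemma \ref{lem:window}, the inventory stays in the window during $[\delta^{-3/4},N_1]$, except on a negligible event. All integrals below are over this second interval.

\medskip\noindent\textbf{Case (Q).} Take $u=(\sigma^2/\kappa)\phi(\cdot/\ell)$ with $\phi'=g_L$ on $[L^{-2}/2,2L]$. Cut $\phi'$ off outside this interval so that $\phi$ and its first three derivatives are bounded by powers of $L$. Then $u$ is a test function. In the window the skew is $u'(n)$, so $u'(n)a=c+\G(u'(n),\zeta)$. By \eqref{lip}, with $y=\|u'\|_\infty$,
\[
u'a+\tfrac12u''v=c+\G(u',\zeta)+\tfrac12u''v_0+\Op(\delta^{2/3})1_{\Xi_y}(\zeta).
\]
Lemma \ref{lem:test} and \eqref{small} give
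\begin{equation}\label{sub}
E\int\big(c+G(u')+\tfrac12\sigma^2u''\big)dt\prec N_1\delta .
\end{equation}
In the same way, the first inequality in \eqref{mono2} and Lemma \ref{lem:test}, applied to $u$ and $u/2$, give
\[
E\int c\,dt\ge(1-o(1))E\int\tfrac14\kappa u'^2dt-\Op(N_1\delta).
\]
So replacing $G(u')$ by $\kappa u'^2/2$ in \eqref{sub} causes an error of at most $o(1)E\int c\,dt+\Op(N_1\delta)$.

Now $\frac12\kappa u'^2+\frac12\sigma^2u''=\eta\ell(g_L^2+g_L')(\tn/\ell)$. The function $g(\xi)=\Ai'(\xi-a_1)/\Ai(\xi-a_1)$ satisfies $|g(\xi)-1/\xi|\le C\xi$ on $(0,\infty)$. Hence
\[
g_L^2+g_L'=\xi-a_1+\frac{2(g-1/\xi)}{L\xi^2}+\frac1{L^2\xi^4}\ge\xi-a_1-CL^{-2/3}.
\]
We conclude that $E\int((1-o(1))c+\eta\tn)dt\le(a_1+o(1))N_1\eta\ell$.

\medskip\noindent\textbf{Case (F).} Take $u=\omega\ell\phi(\cdot/\ell)$, where $\phi'\in C_c^\infty(\mathbb R)$ equals $\frac12-2\xi+\xi^2$ on $[-1,2]$. Where the skew is $\pm\theta_\delta$ we have $u'=\pm\theta_\delta+o(1)$. In the rest of the window the rule is $l_0$. Since $u''=o(1)$, \eqref{mono} and \eqref{mono2} show that, in the window,
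\[
u'a+\tfrac12u''v\ge(1-o(1))c+\tfrac12u''v_0 .
\]
Moreover $\frac12\sigma^2u''=\eta\tn-\eta\ell$ there. Lemma \ref{lem:test} gives $E\int((1-o(1))c+\eta\tn)dt\le(1+o(1))N_1\eta\ell$.
\end{proof}

\section{Utility function and the small tick expansion}
\subsection{The utility function}
We return to $n_0=0$, and assume (Q) or (F) only where we say so. The utility $U:\mathbb R\to[-\infty,\infty)$ is concave and non-decreasing, and satisfies the following.
\begin{itemize}
\item[(A3)] On $(0,\infty)$, $U$ is $C^5$ with $U'>0>U''$, and its first five derivatives are bounded on $[x,\infty)$ for each $x>0$. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $U=-\infty$ on $(-\infty,0)$.
\item[(b)] $U(x)\le-\exp(|x|/C)$ for $x\le-C$, and $\rho<0$.
\end{itemize}
\end{itemize}
Isoelastic and logarithmic utilities fall under (a). Exponential utility falls under (b) when $\rho<0$. The value of the market-making problem is
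\[
V^\delta=\sup_lE\,U(W_N),
\]
with no constraint on the strategy. The expectation is well defined, since $U^+$ grows at most linearly.

\begin{theorem}\label{thm:short}
Let $0<\delta<1$ and $E\,U(W_N)>-\infty$. Then almost surely $Y_t\ge0$ for all $t\le N$. Under (A3)(a), also $X_t\ge0$ for all $t\le N$.
\end{theorem}
\begin{proof}
Fix $t<N$. Consider the event that $(t,N]$ contains exactly $k$ upward moves and no other market event. Its probability given $\F_t$ is at least $\exp(-4c_1N)(c_0(N-t))^k/k!$. On this event the agent can only sell, at prices not above $P_N$. Hence $W_N\le X_t+Y_tP_t(1+\delta)^k$. If $Y_t<0$, then $-U(W_N)$ is infinite or at least doubly exponential in $k$, for large $k$. So $E[U(W_N)^-\mid\F_t]=\infty$ on $\{Y_t<0\}$, and this event is null.

Downward moves give $W_N\le X_t+Y_tP_t(1-\delta)^k$ in the same way. This is negative for large $k$ if $X_t<0$. We conclude by right continuity, since almost surely no event occurs at time $N$.
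\end{proof}

\begin{remark}
That limited trading opportunities can rule out short sales and borrowing was observed by Longstaff \cite{long}, for trading at a bounded rate.
\end{remark}

\subsection{Reduction to the auxiliary problem}
Put $A^0_\tau=x_0+r\int_0^\tau P^0_vdv$ and $V^0=E\,U(A^0_T)$. For $\tau\le T$, $x\ge x_0$ and $p>0$, define
\[
z(\tau,x,p)=E\,U'(x+rp\Gamma^0_{T-\tau}),\qquad w=pz,\qquad B=-\mu pz-\sigma_P^2p^2z_p,\qquad b=B/w .
\]
Then $w>0$ and $B\ge0$. If $r>0$, then $B>0$ for $\tau<T$. The functions $z,z_p,w,B$ and their first derivatives are bounded by polynomials in $p$. We write $w_t,B_t,b_t$ for the values at $(\delta^2t,A_t,P_t)$, and evaluate $z,z_p$ at the same point. Along the limit process, $b$ becomes
\begin{equation}\label{b0}
b^0_\tau=-\mu+\sigma_P^2\,\frac{E[-U''(A^0_T)(A^0_T-A^0_\tau)\mid A^0_\tau,P^0_\tau]}{E[U'(A^0_T)\mid A^0_\tau,P^0_\tau]}.
\end{equation}
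This is the cost of holding one unit of money in the stock. The first term comes from the drift of the price. The second comes from the correlation of the price with the agent's future income. We weight losses by marginal utility, as is done for small transaction costs in \cite{kallsen}. Let $Z_t=E[U'(A_N)\mid\F_t]$, which is a bounded martingale.

\begin{lemma}\label{lem:Z}
We have $E\,U(A_N)-V^0\prec\delta$ and $Z_t-z\prec\delta$. The process $Z$ jumps only at price moves. At a move in direction $\nu$ from the state $e$ and price $p$, its jump is $\delta pz_pj_\nu(e)+\Op(\delta^2)(1+p)^4$.
\end{lemma}
\begin{proof}
We have $Z_t=z^\delta(t,A_t,P_t,\zeta_t)$, where $z^\delta(t,x,p,e)=E_eU'(x+rp\Gamma_{(N-t)^+})$ is continuous. Apply Lemma \ref{lem:weak} to $U(x+rpy)$, $U'(x+rpy)$ and $ryU''(x+rpy)$, as functions of $y$. This gives the first assertion and
\begin{equation}\label{zclose}
|z^\delta-z|+|z^\delta_p-z_p|\prec\delta(1+p)^3 .
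\end{equation}
By the Markov property, for $t\le N$ and with the price started at $1$,
\[
z^\delta(t,x,p,e)=E_e\,z^\delta\big(t+L,\;x+rp\Gamma_{L\wedge(N-t)},\;pP_L,\;\zeta_L\big).
\]
The function $z^\delta$ is $C\delta^2p$-Lipschitz in $t$, and $z^\delta_x,z^\delta_p,z^\delta_{pp}$ are bounded. Also $P_L=1+\delta J_L+\Op(\delta^2)$. By Taylor's formula and \eqref{zclose}, the right side is
\[
E_ez^\delta(t,x,p,\zeta_L)+\delta pz_pE_eJ_L+\Op(\delta^2)(1+p)^4 .
\]
Here $E_eJ_L=\beta(e)-E_e\beta(\zeta_L)$ and $\av\beta=0$. So Lemma \ref{lem:mix}(1) yields
\[
z^\delta(t,x,p,e)=\av{z^\delta(t,x,p,\cdot)}+\delta pz_p\beta(e)+\Op(\delta^2)(1+p)^4 .
\]
Subtract this from the same formula at the price $p(1+\nu\delta)$ and state $(\nu,0)$, and use \eqref{zclose} again. The leading term is $\delta pz_p(\nu+\nu\beta_0-\beta(e))$.
\end{proof}

For a strategy with $Y\ge0$, put
\[
\mathcal C=\delta^2E\int_0^N(w_t\,c+B_tY_t)\,dt\ge0,\qquad\mathcal Y=\delta^2E\int_0^NY_tP_t\,dt .
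\]
The integrand of $\mathcal C$ is $w_t(c+\delta b_tn_t)$. It is the weighted cost of Section \ref{sec:cell} with $\eta=\delta b_t$.

\begin{lemma}\label{lem:lin}
If $Y\ge0$, then $E[Z_N\Delta_N]=-\mathcal C+\Op(\delta)(1+\mathcal Y)$.
\end{lemma}
\begin{proof}
The process $\Delta$ has integrable variation, so
\[
E[Z_N\Delta_N]=E\int_0^NZ_{t^-}d\Delta_t+E\sum_{t\le N}(Z_t-Z_{t^-})(\Delta_t-\Delta_{t^-}).
\]
At a price move, $\Delta$ jumps by $\delta YPj_\nu+O(\delta^2P(1+Y))$, with all factors taken before the move. By \eqref{ptilde}, \eqref{wealth} and Lemma \ref{lem:Z}, the right side equals
\[
\delta^2E\int_0^N\Big(w_t\big(r_0(\zeta_t)-r-c\big)+Y_tP_t\big(\beta_0h(S_t)z+q(\zeta_t)P_tz_p\big)+\Op(\delta)(1+Y_tP_t)\Big)dt .
\]
Each of $w$, $YPz$ and $YP^2z_p$ changes by $\Op(\delta)(1+Y_tP_t)$ between $t-L$ and $t$, and is $\Op(1)$ for $t\le L$. By Lemma \ref{lem:mix}(3), we may replace $r_0$, $\beta_0h$ and $q$ by their means $r$, $\mu$ and $\sigma_P^2$, within the stated error.
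\end{proof}

\begin{lemma}\label{lem:up}
If $E\,U(W_N)\ge U(x_0)$, then $E\,U(W_N)\le V^0-(1-C\delta^{1/6})\,\mathcal C+C\delta^{5/6}$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:short} gives $Y\ge0$. By concavity, $U(W_N)\le U(A_N)+Z_N(W_N-A_N)$. With \eqref{mark} and the last two lemmas, this gives
\begin{equation}\label{up1}
E\,U(W_N)\le V^0-\mathcal C+\Op(\delta)(1+\mathcal Y)+C\delta E[Z_NY_NP_N].
\end{equation}
To bound the last two terms, note that by \eqref{ptilde} and \eqref{wealth},
\begin{equation}\label{mean}
E[X_t+Y_t\hat P_t]\le C+(1+\delta\theta_*)\beta_0\delta^2E\int_0^th(S_v)Y_vP_v\,dv,\qquad\beta_0\le0 .
\end{equation}
Under (A3)(a) we have $X\ge0$. So $E[Y_tP_t]\le C$ for all $t\le N$, and the lemma follows.

Under (A3)(b), Jensen's inequality gives $EW_N\ge x_0$. Since $Y_N$ is at most $\delta K$ times the number of market events, $\delta E[Y_NP_N]\le C$. So the left side of \eqref{mean} at $t=N$ is at least $-C$. As $\beta_0<0$, it follows that $\mathcal Y\le C$.

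Next let $N_2=\delta^{-7/6}$ and $t\in[N-N_2,N]$. The difference $Y_N-Y_t$ is at most $\delta K$ times the number of events after $t$. By \eqref{osc}, $P_N\le2P_t$ outside a negligible event. Since $Z$ is a martingale,
\[
E[Z_NY_NP_N]\le2E[Z_tY_tP_t]+C\delta N_2 .
\]
Average this over $t$, and use $Z_t-z\prec\delta$ and $|\mu|pz\le B$. We get $\delta E[Z_NY_NP_N]\le C\delta^{1/6}\mathcal C+C\delta^{5/6}$. Inserting this in \eqref{up1} completes the proof.
\end{proof}

\subsection{Solution of the market-making problem}
Divide $[0,N]$ into the blocks $(t_k,t_{k+1}]$, where $t_k=kN_1$ and $0\le k<\bar k$. In cases (Q) and (F) we define a strategy $\hat l$ as follows. On block $k$ it follows the $\eta$-rule \eqref{ruleQ} or \eqref{ruleF}, with
\[
\eta=\delta\hat b_k,\qquad\hat b_k=\min\big(L,\max(1/L,b_{t_k})\big).
\]
As a safeguard, it stops quoting for good as soon as $X_t<x_0/2+2\delta KP_t$.

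\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then the following hold as $\delta\to0$.
\begin{enumerate}
\item $V^\delta=V^0+O(\delta^{1/2})$.
\item Put $\mathcal I_\gamma=E\big[U'(A^0_T)\int_0^TP^0_\tau(b^0_\tau)^\gamma d\tau\big]$. In cases (Q) and (F) we have $0<\mathcal I_\gamma<\infty$, and
\begin{align*}
V^\delta&=V^0-a_1\Big(\frac{\sigma^4}{2\kappa}\Big)^{1/3}\mathcal I_{2/3}\,\delta^{2/3}+o(\delta^{2/3})&&\text{in case (Q)},\\
V^\delta&=V^0-\sigma\sqrt\omega\;\mathcal I_{1/2}\,\delta^{1/2}+o(\delta^{1/2})&&\text{in case (F)}.
\end{align*}
\item In both cases $\hat l$ is asymptotically optimal, in the sense that its expected utility is $V^\delta-o(\delta^\gamma)$.
\item In both cases, take any asymptotically optimal family of strategies, and an independent time $t$ uniform on $[0,N]$. Then $n_t/\ell(\delta b_t)$ converges in law to $\mathcal L$.
\end{enumerate}
\end{theorem}
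\begin{proof}
We assume (Q) or (F) until the last step. The Poisson measure after $t_k$ is independent of $\F_{t_k}$, so the results of Section \ref{sec:cell} apply to block $k$ conditionally on $\F_{t_k}$. We write $E_k$ for this conditional expectation, $\int_k$ for the integral over the block, and $w_k,B_k,b_k$ for the values at $t_k$.

We choose $k$ uniformly and independently, and include this choice in $E$. Then $(\delta^2t_k,A_{t_k},P_{t_k})$ converges in law to $(\tau,A^0_\tau,P^0_\tau)$, with $\tau$ uniform on $[0,T]$. Call the block \emph{good} if $w_k\ge1/L$ and $1/L\le b_k\le L$. Since $r>0$, the limits in law of $w_k$ and $b_k$ are almost surely positive and finite. So the block is good with probability tending to one. The function $wb^\gamma=w^{1-\gamma}B^\gamma$ is continuous and bounded by a polynomial in $p$. Hence
\begin{equation}\label{riemann}
T\,E[w_kb_k^\gamma]\to\mathcal I_\gamma,\qquad T\,E[1_{\rm good}\,w_kb_k^\gamma]\to\mathcal I_\gamma,\qquad 0<\mathcal I_\gamma<\infty .
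\end{equation}
By \eqref{osc}, the oscillations of $w_t$ and $B_t$ over a block are $\Op(\delta^{1/4})$.

\medskip\noindent\textbf{Upper bound on the value.} Never quoting gives $U(x_0)$, so it suffices to consider strategies with $E\,U(W_N)\ge U(x_0)$. On a good block, outside a negligible event, $w_t\ge(1-\delta^{1/5})w_k$ and $B_t\ge(1-\delta^{1/5})B_k$. We discard the other blocks, where the cost is non-negative. Up to a negligible term,
\begin{equation}\label{freeze}
\mathcal C\ge(1-\delta^{1/5})\,T\,E\Big[1_{\rm good}\,w_k\,\frac1{N_1}E_k\int_k(c+\delta b_kn_t)\,dt\Big].
\end{equation}
Theorem \ref{thm:lower} with $\alpha=0$ and \eqref{riemann} give $\mathcal C\ge(1-o(1))\Lambda(1)\mathcal I_\gamma\delta^\gamma$. By Lemma \ref{lem:up},
\[
V^\delta\le V^0-\Lambda(1)\mathcal I_\gamma\delta^\gamma+o(\delta^\gamma).
\]

\medskip\noindent\textbf{The cost of $\hat l$.} First consider $\hat l$ without the safeguard. It keeps $0\le Y\le L^2\delta^\gamma$. By Theorem \ref{thm:upper},
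\begin{equation}\label{blockcost}
E_k\int_k(c+Y_t)\,dt\le CL^2N_1\delta^\gamma .
\end{equation}
So freezing $w$ and $B$ on each block changes $\mathcal C$ by $\Op(\delta^{\gamma+1/4})$. We have $w_kc+B_kY\le\max(w_k,B_k/\hat b_k)(c+\delta\hat b_kn)$, and
\[
\max(w_k,B_k/\hat b_k)\,\hat b_k^\gamma\le w_kb_k^\gamma+w_kL^{-\gamma}+B_kL^{\gamma-1}.
\]
Theorem \ref{thm:upper} and \eqref{riemann} now give $\mathcal C\le(1+o(1))\Lambda(1)\mathcal I_\gamma\delta^\gamma$.

\medskip\noindent\textbf{The utility of $\hat l$.} We claim that, still without the safeguard,
\begin{equation}\label{square}
E\sup_{t\le N}\Delta_t^2\prec\delta .
\end{equation}
Consider the suprema of the terms in \eqref{wealth}. By \eqref{ptilde} and Burkholder's inequality, $\int Y_{t^-}d\hat P\prec\delta^\gamma$ and $M'\prec\delta$. Next, Lemma \ref{lem:mix}(2) writes $\int(r_0(\zeta)-r)dt$ as a martingale with bounded jumps and variance rate, plus a bounded process. We integrate $P$ against the first by Burkholder's inequality, and against the second by parts. The total variation of $P$ is $\Op(1/\delta)$, so $\delta^2\int P(r_0(\zeta)-r)dt\prec\delta$.

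Finally, $\delta^2\int Pc\,dt\prec\sum_i\Sigma_i$, where $\Sigma_i=\delta^2\int_ic\,dt\le C\delta^{1/2}$. By \eqref{blockcost}, $E_i\Sigma_i\le CL^2\delta^\gamma/\bar k$. Expanding the square gives $E(\sum_i\Sigma_i)^2\prec\delta^{\gamma+1/2}+\delta^{2\gamma}$. As $\gamma\ge1/2$, this proves \eqref{square}. The same bounds show that $\Delta_N\prec1$.

We have $X=A+\Delta-Y\hat P$ and $A\ge x_0$. So by \eqref{square}, the event $\mathcal S$ that the safeguard is triggered has probability $\Op(\delta)$. A purchase costs at most $2\delta KP_{t^-}$ and a sale increases the cash. Hence the terminal wealth $\hat W_N$ under $\hat l$ is at least $x_0/2$. Outside $\mathcal S$ it equals the wealth $W_N$ without the safeguard. Taylor's formula on $[x_0/2,\infty)$ gives
\[
U(\hat W_N)\ge U(A_N)+Z_N(W_N-A_N)-C(W_N-A_N)^2-C\big(A_N+|W_N-A_N|\big)1_{\mathcal S}.
\]
Take expectations, and use \eqref{mark}, \eqref{square} and Lemmas \ref{lem:Z} and \ref{lem:lin}. The result is
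\begin{equation}\label{low}
E\,U(\hat W_N)\ge V^0-\mathcal C-\Op(\delta).
\end{equation}
Together with the two previous steps, this proves assertions (2) and (3).

\medskip\noindent\textbf{The law of the inventory.} Take an asymptotically optimal family and $F\in C_c^\infty(\mathbb R)$. On a good block put $\eta_k=\delta b_k$, $\ell_k=\ell(\eta_k)$ and
\[
\mathfrak e_k=\frac{E_k\int_k(c+\eta_kn_t)dt}{N_1\eta_k\ell_k}-\fa,\qquad
\mathfrak d_k=\frac1{N_1}E_k\int_kF(n_t/\ell_k)dt-\int F\,d\mathcal L .
\]
Set both to zero on the other blocks. Since $V^0>U(x_0)$, Lemma \ref{lem:up} applies for small $\delta$. With assertion (2), it gives $\mathcal C\le(1+o(1))\Lambda(1)\mathcal I_\gamma\delta^\gamma$. Theorem \ref{thm:lower} gives $\mathfrak e_k\ge-o(1)$. Comparing with \eqref{freeze} and \eqref{riemann}, we get $E[w_kb_k^\gamma|\mathfrak e_k|]\to0$. So $\mathfrak e_k\to0$ in probability.

For each fixed small $\alpha$, of either sign, Theorem \ref{thm:lower} also gives
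\[
\mathfrak e_k+\alpha\mathfrak d_k\ge\fa(\alpha)-\fa-\alpha\int F\,d\mathcal L-o(1)
\]
on good blocks. Letting $\delta\to0$ and then $\alpha\to0$ shows that $\mathfrak d_k\to0$ in probability. Since $\mathfrak d_k$ is bounded, $EF(n_t/\ell_k)\to\int F\,d\mathcal L$ for $t$ uniform in block $k$. Moreover $b_t/b_k\to1$ in probability. As $\mathcal L$ is a probability measure, assertion (4) follows.

\medskip\noindent\textbf{The general case.} Lemmas \ref{lem:Z}--\ref{lem:up} use neither (Q) nor (F). Since $\mathcal C\ge0$, they give $V^\delta\le V^0+C\delta^{5/6}$.

For the lower bound, put $\ell=\delta^{-1/2}$. Use $l_\infty$ for $n<K$, $l_0$ for $K\le n\le\ell$, and $l_{-\infty}$ for $n>\ell$. Then $0\le n\le\ell+K$, and the drift of $(\tn-\ell/2)^2$ is at most $C-(\ell-C)|a|$. By \eqref{mono},
\[
E_k\int_k(c+Y_t)\,dt\le C(N_1+\ell^2)/\ell+CN_1\delta\ell\le CN_1\delta^{1/2}.
\]
Freezing the weights as before gives $\mathcal C\le C\delta^{1/2}$. The proof of \eqref{low} used only \eqref{blockcost} and $0\le Y\le L^2\delta^\gamma$, and both hold here with $\gamma=1/2$. So this rule, with the safeguard, has expected utility at least $V^0-C\delta^{1/2}$. This proves assertion (1).
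\end{proof}

\section{Conclusion}
We solved the market-making problem of \cite{ag} in the small tick limit, for a class of utilities containing the three proposed there, under (A1)--(A3) and with a proportional fee. In \cite{pham2} risk aversion is a small penalty on the terminal inventory, and in \cite{ag} the solved case has none. Here it comes from a fixed utility function and produces a correction of fractional order. In cases (Q) and (F), the exponent, the shape of the skew and the law of the rescaled inventory do not depend on the utility. Preferences enter the strategy only through the holding cost $b$.

For other shapes of the minimum of $H$, such as a corner, we prove only assertion (1) of Theorem \ref{thm:main}. We do not treat a fee that is independent of the price, or exponential utility with $\rho=0$. For $\rho>0$ the limit price has a positive drift, and we expect the limit to be a constrained Merton problem with random income. That case remains open.

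\appendix
\section{}
\begin{lemma}\label{lem:window}
Under the hypotheses of Theorem \ref{thm:upper}, outside a negligible event, $n_1\le n_t\le n_4$ for all $t\in[\delta^{-3/4},N_1]$.
\end{lemma}
\begin{proof}
Put $n_2=2\ell/L^2$ and $n_3=L\ell/2$ in case (Q), and $n_2=L^3$ and $n_3=\ell$ in case (F). The skew is at least some $\theta'>0$ for $n<n_2$, and at most some $-\theta''<0$ for $n>n_3$. In case (F) we take $\theta'=\theta''=\theta_\delta$. In case (Q) we can take $\theta'=L^3/(C\ell)$ and $\theta''=\sqrt L/(C\ell)$, because $\Ai'/\Ai$ is positive just to the right of $-a_1$ and is asymptotic to $-\sqrt\xi$ at infinity.

Let $\bar a=\av{a(l_{\theta'},\cdot)}$ and $y=n_2-n_1$. By \eqref{mono2}, $\bar a\ge G(\theta')/\theta'$. So in both cases
\begin{equation}\label{zone}
\bar ay\ge L/C,\qquad y\ge L^2,\qquad\bar a\,\delta^{-3/4}/\bar n\to\infty .
\end{equation}
While $n<n_2$, the drift of $\tn$ is at least $a(l_{\theta'},\zeta)$. Apply Lemma \ref{lem:mix}(2) to this function of $\zeta$. We obtain a martingale $\mathcal M$, with uniformly bounded jumps and variance rate, such that
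\[
n_t-n_s\ge\mathcal M_t-\mathcal M_s+\bar a(t-s)-C\qquad\text{whenever }n<n_2\text{ on }[s,t).
\]

For each integer $s$, the exponential supermartingale inequality gives
\[
\mathbb P\big(\mathcal M_t-\mathcal M_s\le-\bar a(t-s)/2-y/4\text{ for some }t\ge s\big)\le\exp(-\bar ay/C).
\]
The oscillation of $\mathcal M$ on a unit interval exceeds $y/4$ with probability at most $C\exp(-y/C)$. We take a union bound over the integers $s\le N_1$ and use \eqref{zone}. Outside a negligible event, for all $s\le t\le N_1$,
\[
n_t-n_s\ge\bar a(t-s)/2-y/2-C\qquad\text{whenever }n<n_2\text{ on }[s,t).
\]
Suppose that $t\ge\delta^{-3/4}$ and $n_t<n_2$, and let $s$ be the start of the current excursion below $n_2$. The last relation in \eqref{zone} excludes $s=0$. Hence $n_s\ge n_2-K$, and $n_t\ge n_2-K-y/2-C\ge n_1$.

The relations \eqref{zone} also hold for $\bar a=-\av{a(l_{-\theta''},\cdot)}$ and $y=n_4-n_3$. Since $0\le n\le\bar n$, the same argument applied to $-n$ gives $n_t\le n_4$.
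\end{proof}

\end{document}
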